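# Passenger Takeoff and Landing Risk in Offshore Helicopter Pickup: Short Proofs of Two Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Workers collected by helicopter from offshore installations face a risk at each takeoff and landing. Qian, Strusevich, Gribkovskaia and Halskau start from the shortest processing time schedule with $m$ flights, which may violate the helicopter capacity, and repair it by splitting demands. Their main theorem states that the repair multiplies the risk by at most $2-1/m$, and that this factor is tight. We give a short proof, in which every added landing is charged to a different flight. We also give a short proof of their other theorem, the bound $1+u/m$ for the repair of $u$ overloaded flights without splitting, where no demand exceeds the capacity. We then improve that bound to the tight value $1+u/(m+u)$.

**Keywords:** helicopter transportation, takeoff and landing risk, machine scheduling, worst-case analysis, charging argument.

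## 1 Introduction

A helicopter that brings offshore staff back to land often calls at several installations, and each call exposes everyone already on board to one more landing and takeoff. Total exposure is therefore a natural objective in flight planning. Routing models with risk objectives are studied in [1] and [2].

Qian et al. [3] consider takeoff and landing risk for pickup by several flights and relate it to total completion time on parallel machines. They begin with the schedule given by the shortest processing time (SPT) rule and restore capacity feasibility in two ways. Algorithm SPTu opens extra flights. Algorithm Split2 keeps the number $m$ of flights and splits some demands. Their main result, Theorem 2 of [3], is the tight ratio $2-1/m$ for Algorithm Split2. Their Theorem 1 concerns Algorithm SPTu; the related question of what is gained by adding machines is studied by Rustogi and Strusevich [4]. We prove both theorems in full and keep their numbers.

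The only earlier proof of Theorem 2 that we know is the one in [3]. It bounds the number of additional visits through a recursive system of inequalities, and then identifies the worst loads that these visits can produce. The proof below needs neither step. Each additional visit brings a new flight into the repair, and the final load of that flight pays for the visit.

The ingredients have classical origins. Identity (2) is the usual decomposition of total completion time into processing and waiting time; see Conway et al. [5]. Lemma 1 is the SPT case of Graham's observation [6] that list scheduling starts each job no later than the average machine load. We describe Algorithm Split2 as the north-west corner rule for the transportation problem, and use the familiar fact that each step of that rule enters a new row or column; see Dantzig [7]. Walker's alias method [8] uses similar transfers. The algorithms, the closing estimate in the proof of Theorem 2 and its tight instance come from [3]. Our contributions are the charging argument, the shorter derivation of Theorem 1 and the sharp bound in Proposition 1. No proof below relies on a cited result.

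Section 2 sets up the model. Sections 3 and 4 treat the non-split and split scenarios and can be read independently. Section 5 concludes.

## 2 Problem Formulation and Links with Machine Scheduling

Each installation $j\in N=\{1,\dots,n\}$ has a positive integer demand $p_j$, and the total demand is $p(N)$. The helicopter has an integer capacity $Q$. As in [3], we take $m=\lceil p(N)/Q\rceil\ge 2$, so that

$$p(N)\le mQ. \tag{1}$$

A *flight* leaves the heliport empty, picks up passengers at a sequence of installations and returns. Its *load* is the number of passengers it brings back, and it is *feasible* if its load is at most $Q$. A *schedule* is a collection of flights that picks up everyone, and it is feasible if all its flights are. In the *non-split* scenario each installation is visited once, and $p_j\le Q$ is assumed for all $j$. In the *split* scenario several flights may share a demand, and demands may exceed $Q$.

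The *risk* $R(S)$ of a schedule $S$ is the number of passengers on board, summed over all landings. If flights are read as machines and pickups as jobs, this is the total completion time.

Define the *cost* of a visit to an installation as the number of passengers on board *on arrival*. The landings at the heliport together carry every passenger once. Hence, in both scenarios,

$$R(S)=p(N)+\sum_{\text{visits } v \text{ of } S}\operatorname{cost}(v)\ \ge\ p(N). \tag{2}$$

In particular, changing the number of people collected at the last visit of a flight changes no cost.

**Algorithm SPT**

**Step 1.** Number the installations so that $p_1\le\dots\le p_n$.

**Step 2.** Deal them to the $m$ flights cyclically, so that installation $j+m$ follows installation $j$ on the same flight. Output this schedule as $S_{SPT}(m)$.

Let $u$ be the number of infeasible flights in $S_{SPT}(m)$. If $u=0$ there is nothing to repair, so by (1) we may assume that $1\le u\le m-1$. Put $p_j=0$ for $j\le 0$, and define

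$$a_j=p_{j-m}+p_{j-2m}+\cdots\qquad (j\le n+m).$$

In $S_{SPT}(m)$, the helicopter reaches installation $j$ with $a_j$ passengers and leaves it with $a_{j+m}$.

**Lemma 1** *The sequence $(a_j)$ is non-decreasing. In $S_{SPT}(m)$ every visit costs at most $p(N)/m\le Q$, and the infeasible flights end at installations $n-u+1,\dots,n$.*

**Proof:** Termwise comparison gives $a_j\le a_{j+1}$. The loads of the flights are $a_{n+1}\le\dots\le a_{n+m}$, and they add up to $p(N)$. Thus $a_j\le a_{n+1}\le p(N)/m$ for $j\le n$. The $u$ largest loads are those on leaving installations $n-u+1,\dots,n$. ∎

**Example 1.** Let $Q=19$ and let the demands be $4,5,15,15,17,18$. Then $p(N)=74$ and $m=4$. The SPT flights are $M_1=(1,5)$, $M_2=(2,6)$, $M_3=(3)$ and $M_4=(4)$, with loads $21,23,15,15$. Here $u=2$, and by (2) the risk is $74+4+5=83$.

## 3 Non-Split Scenario

Throughout this section $p_j\le Q$ for all $j$.

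**Algorithm SPTu**

**Step 1.** Construct $S_{SPT}(m)$.

**Step 2.** Remove the last installation from each infeasible flight and give it a flight of its own. Output this schedule as $S(m+u)$.

The shortened flights are feasible by Lemma 1, and the new ones are feasible because $p_j\le Q$.

**Theorem 1** (Qian et al. [3]) *In the non-split scenario,*

$$\frac{R(S_{SPT}(m))}{R(S(m+u))}\le 1+\frac um .$$

**Proof:** The $u$ relocated visits now cost nothing, and all other costs are unchanged. By Lemma 1 and (2), the risk therefore falls by at most $\frac um\,p(N)\le\frac um\,R(S(m+u))$. ∎

A little more care gives the exact worst case.

**Proposition 1** *In the non-split scenario,*

$$\frac{R(S_{SPT}(m))}{R(S(m+u))}\le 1+\frac{u}{m+u}<\frac32 .$$

*For every $m\ge2$ and $1\le u\le m-1$, some instance attains $1+u/(m+u)$.*

**Proof:** Let $B=\{n-u+1,\dots,n\}$. By (2), we have $R(S_{SPT}(m))=\sum_{j\le n+m}a_j$, and the repair lowers the risk by $D=\sum_{j\in B}a_j$. So $R(S(m+u))$ is the sum of the $a_j$ with $j\le n+m$ and $j\notin B$.

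Since $u<m$, the index sets $B-m$, $\{n+1,\dots,n+m-u\}$ and $B+m$ are disjoint from each other and from $B$. Each of the $m-u$ terms indexed by the middle set is at least $a_n\ge D/u$. For $j\in B$,

$$a_{j-m}+a_{j+m}=2a_j+p_j-p_{j-m}\ge 2a_j .$$

Hence $R(S(m+u))\ge (m-u)D/u+2D=(m+u)D/u$, which gives the bound.

For equality, take $m+u$ installations of demand $m$ and let $Q=m+u$, so that $p(N)=mQ$. Exactly $u$ SPT flights have load $2m>Q$, and the others have load $m$. Then $D=um$ and $R(S(m+u))=m(m+u)$. ∎

For $u=m-1$, this is the instance used in [3] to show that $2m-1$ flights can be necessary.

## 4 Split Scenario

Call the infeasible flights of $S_{SPT}(m)$ *donors* and label them $M_1,\dots,M_u$. Call the other flights *receivers* and label them $M_{u+1},\dots,M_m$. Our argument allows any order within each group, including the one used in [3]. Write $L_i$ for the current load of $M_i$.

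**Algorithm Split2**

**Step 1.** Construct $S_{SPT}(m)$. Set $i:=1$ and $k:=u+1$.

**Step 2.** While $i\le u$, make the following *move*:

- **(a)** Let $y=\min\{L_i-Q,\;Q-L_k\}$. Reduce the last pickup of $M_i$ by $y$ passengers. Append to $M_k$ a visit to the same installation that collects them.
- **(b)** If now $L_i=Q$, increase $i$ by one. Otherwise $L_k=Q$; increase $k$ by one.

**Step 3.** Output this schedule as $S_{\text{Split2}}(m)$.

In the formulation of [3], the whole remaining excess is placed on the current receiver, and whatever does not fit is passed on. The amount that stays is our $y$, so the two descriptions give the same schedule. A tie may lead to a visit with $y=0$. We count such visits; omitting them could only lower the risk.

The algorithm is well defined. By Lemma 1, a donor reaches its last installation with at most $Q$ passengers, so its last pickup covers its excess. The receivers cannot run out: otherwise every load would be at least $Q$ and one would be larger, contrary to (1). At the end, every donor has load exactly $Q$ and every receiver has load at most $Q$.

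**Theorem 2** (Qian et al. [3]) *In the split scenario,*

$$\frac{R(S_{\text{Split2}}(m))}{R(S_{SPT}(m))}\le 2-\frac1m .$$

*For every $m\ge 2$ this bound is tight, even if no demand exceeds $Q$.*

**Proof:** A move adds one visit and changes no other cost. The cost of the new visit is the receiver's load before the move. This is at most the receiver's final load, which in turn is at most $Q$, the donor's final load. Thus *a move costs no more than the final load of either of its two flights.*

Charge the first move to its receiver. Charge every later move to the flight that has just been brought in by Step 2(b). No flight is charged twice, and $M_1$ is never charged. The total cost of the moves is therefore at most the total final load of $M_2,\dots,M_m$, which is $p(N)-Q$. By (1) and (2),

$$R(S_{\text{Split2}}(m))-R(S_{SPT}(m))\le p(N)-Q\le\Big(1-\frac1m\Big)p(N)\le\Big(1-\frac1m\Big)R(S_{SPT}(m)).$$

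For tightness we use the instance from [3]. Let $Q>m$, $p_1=m$ and $p_2=\dots=p_{m+1}=Q-1$, so that $p(N)=mQ$. The flight $(1,m+1)$ has $m-1$ passengers too many, and each other flight has one free seat. By (2), the SPT risk is $mQ+m$, and the algorithm adds $m-1$ visits of cost $Q-1$ each. The ratio is

$$1+\frac{(m-1)(Q-1)}{m(Q+1)},$$

which tends to $2-1/m$ as $Q\to\infty$. ∎

In Example 1 the moves are $M_1\to M_3$, $M_2\to M_3$ and $M_2\to M_4$, with costs $15$, $17$ and $15$. They are charged to $M_3$, $M_2$ and $M_4$, whose final loads are $19$, $19$ and $17$.

## 5 Conclusions and Future Research

Both theorems of [3] have short proofs once a visit is priced by the number of passengers on board on arrival. Without splitting, the repair removes $u$ costs, none larger than the average load. With splitting, the added costs are paid for by the loads of distinct flights, and one full flight pays nothing.

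In the experiments of [3], the pickups of each flight are sorted into non-decreasing order after Algorithm Split2 has run. This cannot increase the risk, so the upper bound of Theorem 2 still holds. The instance above is then no longer tight, and we have not determined the exact worst-case ratio of that variant.

## References

[1] F. Qian, I. Gribkovskaia, Ø. Halskau, Helicopter routing in the Norwegian oil industry: Including safety concerns for passenger transport, International Journal of Physical Distribution & Logistics Management 41 (2011) 401–415.

[2] F. Qian, I. Gribkovskaia, G. Laporte, Ø. Halskau, Passenger and pilot risk minimization in offshore helicopter transportation, Omega 40 (2012) 584–593.

[3] F. Qian, V. Strusevich, I. Gribkovskaia, Ø. Halskau, Minimization of passenger takeoff and landing risk in offshore helicopter transportation: Models, approaches and analysis, Omega 51 (2015) 93–106. Theorem numbers refer to the manuscript of November 2013.

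[4] K. Rustogi, V. A. Strusevich, Parallel machine scheduling: Impact of adding extra machines, Operations Research 61 (2013) 1243–1257.

[5] R. W. Conway, W. L. Maxwell, L. W. Miller, Theory of Scheduling, Addison-Wesley, Reading, 1967.

[6] R. L. Graham, Bounds for certain multiprocessing anomalies, Bell System Technical Journal 45 (1966) 1563–1581.

[7] G. B. Dantzig, Linear Programming and Extensions, Princeton University Press, Princeton, 1963.

[8] A. J. Walker, An efficient method for generating discrete random variables with general distributions, ACM Transactions on Mathematical Software 3 (1977) 253–256.
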